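\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\Loss}{\mathcal L}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KO}{\widetilde{KO}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Differentially Private Manifold Fitting in Polynomial Time,\\ and Why the Dimension Must Double}
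\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient methods for recovering a manifold from data, with or without privacy, assume that every part of it is well sampled and that the noise is controlled. Without such assumptions, the algorithm of Fefferman, Mitter and Narayanan fits a manifold of controlled reach, but takes exponential time. We determine the price of polynomial time. For an arbitrary distribution on the unit ball, we give a polynomial-time differentially private algorithm that publishes a closed manifold of dimension $2d$. Its reach, size and mean squared distance to the data compete with those of every $d$-dimensional manifold, up to constant factors and a prescribed additive error. Projection onto it denoises any number of queries, with no density assumption and only a second moment for the reference noise. Conversely, even without privacy, fitting a manifold of dimension $d$ is NP-hard for every fixed $d\ge8$, and for large $d$ it remains NP-hard when dimension $2d-O(\sqrt d\log^2d)$ is allowed. Thus testing the manifold hypothesis is NP-hard, and two is asymptotically the best factor to which the intrinsic dimension can be efficiently matched.
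\end{abstract}

\noindent\textit{Keywords:} Differential privacy, Manifold fitting, Manifold hypothesis, Whitney extension, Hardness of approximation

\section{Introduction}

A cohort of high-dimensional records often lies near a manifold of much smaller dimension. Knowing that manifold lets one remove most of the noise from a new observation. When the cohort is sensitive, this knowledge must be shared without exposing its members.

Wu, Sun and Yao \cite{WSY} formulated this problem under differential privacy (DP). They correct each query using privatized local moments, assuming bounded noise and a sampling density bounded above and below. They leave open global reconstruction, heavy-tailed noise, efficient handling of many queries, and protection of the queries themselves. One privately published manifold would address these points together, since users could project their own observations onto it. The main obstacle to publishing one for general data is computational, and it is present even without privacy.

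\head{From samples to manifolds: fitting with and without a model.}
When the sample fills the manifold, tangent spaces can be estimated locally and assembled into a global estimate. This underlies reconstruction under small bounded noise \cite{AL} and Gaussian noise \cite{FIKLN,YSLY,LY}. The convex denoiser of \cite{FGLMN} also uses Gaussian noise and a lower mass bound, and projects onto a convex hull. For graphs of functions over a known coordinate space, efficient fitting of arbitrary finite data is available \cite{FK}.

Fefferman, Mitter and Narayanan \cite{FMN} removed the model altogether. For an arbitrary distribution, they test whether some manifold of given dimension, volume and reach has small mean squared distance to the data, with constant slack in volume, reach and loss. Their algorithm searches over global arrangements of tangent planes and takes time exponential in the volume, measured in units of the reach. To our knowledge, neither a polynomial-time algorithm nor a hardness result was known for this problem. Topological hardness results exist for embedding or immersing a given complex or manifold in Euclidean space \cite{MTW,MW}. Here the input is a point cloud and the containing manifold is unknown.

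\head{From private summaries to private geometry.}
Besides \cite{WSY}, private methods provide cluster centers \cite{GKM} and synthetic measures whose accuracy depends on intrinsic dimension \cite{He}. These summaries are finite point sets, so the fitting problem remains. Privacy also hides sparsely populated regions, which are where the usual density assumption is needed. This leads to the following question.

\par\medskip\noindent
\emph{With no assumption on the distribution, can a private algorithm publish, in polynomial time, a manifold that competes with the best manifold of dimension $d$?}

\head{Model and setup.}
A \emph{closed manifold} is a compact $C^2$ submanifold without boundary, possibly disconnected, of $\R^{D'}$ for some $D'\ge D$. We regard $\R^D$ as a subspace of $\R^{D'}$, so spare coordinates are available, as in the Hilbert-space setting of \cite{FMN}. Let $\G(d,V,\tau)$ be the class of closed $d$-manifolds with volume at most $V$ and reach at least $\tau$. We assume that $d\le D$, $\tau\le1$, and the class is nonempty. For a distribution $Q$ on the unit ball of $\R^D$, put
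\[
\Loss(\M,Q):=\E_{y\sim Q}\dist(y,\M)^2,
\qquad
\OPT(Q):=\inf_{\M\in\G(d,V,\tau)}\Loss(\M,Q).
\]
The ratio $V/\tau^d$ measures the size of a manifold in units of its reach. The dimension $d$ is fixed, and our algorithms use real arithmetic.

\head{Our contributions.}

\medskip\noindent
(i) \emph{Fitting in polynomial time.} We round a semidefinite program to a closed $2d$-manifold whose reach, size and loss are within constant factors of the $d$-dimensional benchmark (Theorem~\ref{thm:fit}).

\medskip\noindent
(ii) \emph{Private release and denoising.} The manifold can be published privately from a sample whose size grows as $\sqrt D$, up to logarithms. It serves as a denoiser under heavy-tailed reference noise and arbitrary sampling (Theorem~\ref{thm:private} and Corollary~\ref{cor:denoise}).

\medskip\noindent
(iii) \emph{A matching barrier.} The test of \cite{FMN} is NP-hard for every $d\ge8$. For large $d$, hardness persists up to output dimension $(2-o(1))d$, even with unlimited volume and a polynomial loss in reach (Theorem~\ref{thm:hard}).

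\medskip
Section~\ref{sec:local} estimates local geometry, and Section~\ref{sec:global} builds the manifold. Section~\ref{sec:private} treats privacy and denoising, Section~\ref{sec:hard} gives the barrier, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendix.

\head{Notation.}
Constants $C,c>0$ depend only on $d$ and may vary between occurrences. Norms are Euclidean or operator norms, and $B(x,r)$ is a closed ball. For $x\in\M$, $\Pi_x$ is the tangent projector and $\Pi_x^\perp=I-\Pi_x$. The reach is the supremum of the radii within which nearest points on $\M$ are unique.

\section{Local geometry by convex programming}\label{sec:local}

Rescale so that $\tau=1$, and let $Q$ put weights $w_i$ on distinct points $y_1,\dots,y_N$. Set
\[
\rho_0:=\frac1{16(d+1)},\qquad \Delta_{ij}:=\|y_i-y_j\|,\qquad c_{ij}:=\Delta_{ij}^2\,\mathbb I(\Delta_{ij}>\rho_0/2).
\]
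Choose an integer $k\le CV$ such that every member of $\G(d,V,1)$ can be covered by $k$ balls of radius $\rho_0/8$. We solve
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_iw_ir_i^2,\qquad\text{where } r_i^2:=e_i^2+\sum_jp_{ij}c_{ij},\\
\text{subject to}\quad&0\preceq W_i\preceq I,\quad \operatorname{tr}W_i\le d,\quad e_i\ge0,\\
&\|(I-W_i)(y_j-y_i)\|\le\Delta_{ij}^2+e_i+e_j,\\
&\|W_i-W_j\|\le\Delta_{ij}+e_i+e_j,\\
&\textstyle0\le p_{ij}\le\omega_j,\quad\sum_jp_{ij}=1,\quad\sum_j\omega_j\le k.
\end{aligned}
\end{equation}
The symmetric matrix $W_i$ relaxes a tangent projector, as in convex subspace fitting \cite{LMTZ}. The slack $e_i$ stands for the distance of $y_i$ from the manifold. The last line is the fractional clustering relaxation of \cite{LV}, which will control the volume.

\begin{proposition}\label{prop:value}
The optimal value of \eqref{eq:sdp} is at most $20\,\OPT(Q)$.
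\end{proposition}

Given a feasible solution, scan the points in increasing order of $r_j$. Discard $y_j$ if it lies within $R_j:=\sqrt{r_j}+4r_j$ of a point already kept. Let $E$ be the set of kept points, and write $W_y$ for the matrix attached to $y\in E$. This thinning removes the slacks.

\begin{proposition}\label{prop:thin}
For all $y,y'\in E$,
\begin{equation}\label{eq:field}
\|(I-W_y)(y'-y)\|\le3\|y'-y\|^2,\qquad\|W_y-W_{y'}\|\le2\|y'-y\|.
\end{equation}
For $0<s\le1$, an $s$-separated subset of $E$ has at most $Cs^{-d}$ points in each ball $B(x,\rho_0)$ with $x\in E$, and at most $CVs^{-d}$ points in total.
\end{proposition}

\section{Global fitting}\label{sec:global}

Where the data span fewer than $d$ directions, the matrices $W_y$ need not determine tangent planes. Completing them consistently is a global problem, and Section~\ref{sec:hard} shows that it is hard. We avoid it by using a single system of $2d$ coordinates that works locally everywhere.

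\begin{proposition}\label{prop:chart}
In expected polynomial time one can find a smooth map $F:\R^D\to\R^{2d}$, with first and second derivatives bounded by $C$, such that $F_y:=\mathrm DF(y)$ satisfies
\[
(I-W_y)^2+F_y^\top F_y\succeq cI\qquad\text{for every }y\in E.
\]
\end{proposition}

This is a quantitative form of Whitney's immersion theorem \cite{Whitney} for the relaxed tangent field. Its proof uses the Lov\'asz local lemma, in the spirit of the metric embeddings of \cite{NN}. In the coordinates $F$, the data lie locally on graphs of functions. Such functions can be averaged, so they can be glued without any search.

\begin{algorithm}[htbp]
\caption{\textsc{Fit-Manifold}}\label{alg:fit}
\begin{algorithmic}[1]
\Require Weighted points, parameters $(d,V,\tau)$, accuracy $\alpha$
\State Rescale, solve \eqref{eq:sdp} to additive accuracy $c\alpha/\tau^2$, and thin the points to $E$
\State Find the coordinate map $F$ of Proposition~\ref{prop:chart}
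\State Extend the local inverses of $F|_E$ by Whitney extension
\State Average the extensions over a lattice in $\R^{2d}$ and close the boundary in one extra coordinate
\State \Return the charts of the resulting manifold (Appendix~\ref{app:fit}), in the original scale
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fit}
Let $Q$ be supported on $N$ points of the unit ball, and let $0<\alpha<1$. In expected time polynomial in $N$, $D$ and $\log(1/(\alpha\tau))$, Algorithm~\ref{alg:fit} returns a manifold $\widehat\M\subset\R^{D+2d+1}$ with
\[
\widehat\M\in\G\bigl(2d,\;C\tau^dV,\;\tau/C\bigr),
\qquad
\Loss(\widehat\M,Q)\le C\,\OPT(Q)+\alpha.
\]
\end{theorem}

\begin{remark}
The volume bound says that $\widehat\M$ has size at most $CV/\tau^d$ in units of its reach. The charts can be evaluated in polynomial time. By gridding them, distances to $\widehat\M$ can be computed to any inverse-polynomial accuracy. We do not require $\widehat\M$ to stay inside the unit ball.
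\end{remark}

\section{Private release and denoising}\label{sec:private}

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\mathcal D)\in S)\le e^\varepsilon\mathbb P(\mathcal A(\mathcal D')\in S)+\delta$ for all events $S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

Theorem~\ref{thm:fit} asks nothing of its input, so it can be applied to a private summary. We use half the sample to compute $K$ private cluster centers with the algorithm of \cite{GKM}. We weight them by noisy counts from the other half, and then run Algorithm~\ref{alg:fit}.

\begin{theorem}\label{thm:private}
Let $\alpha,\varepsilon,\delta\in(0,1)$ and $K:=\lceil CV/\min(\tau,\sqrt\alpha)^d\rceil$. The procedure above is $(\varepsilon,\delta)$-DP and runs in expected polynomial time. There is an absolute constant $a$ with the following property. If the records are $n$ independent draws from any distribution $Q$ on the unit ball, and
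\[
n\ge CK^a\biggl(\frac1{\alpha^2}+\frac{\sqrt D\,\log^a(nD/\delta)}{\varepsilon\alpha}\biggr),
\]
then the output lies in $\G(2d,C\tau^dV,\tau/C)$ and, with probability at least $0.9$,
\[
\Loss(\widehat\M,Q)\le C\bigl(\OPT(Q)+\alpha\bigr).
\]
\end{theorem}

For denoising, let the records be $y_i=x_i+\epsilon_i$, with the pairs $(x_i,\epsilon_i)$ independent and identically distributed. The latent point has an arbitrary law on some $\M\in\G(d,V,\tau)$ in the unit ball of $\R^D$. The error may be biased and may depend on $x_i$, and we assume only that $\E\|\epsilon_i\|^2\le\sigma^2$. Records are projected onto the unit ball before use.

\begin{corollary}\label{cor:denoise}
Let $z=x+\zeta$ be a new query, where $x$ has the latent law, $\|\zeta\|\le c\tau$, and $\E[\zeta\zeta^\top\mid x]\preceq s^2I$. Let $\hat z$ be a nearest point to $z$ on $\widehat\M$. On the event of Theorem~\ref{thm:private},
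\[
\E\bigl[\|\hat z-x\|^2\bigm|\widehat\M\bigr]\le C\bigl(\sigma^2+s^2+\alpha\bigr).
\]
\end{corollary}

The uncorrected error can be $Ds^2$, so projection removes the ambient dimension from the query noise. Queries need never be sent to the curator, and their number does not affect the privacy budget.

\section{The barrier below twice the dimension}\label{sec:hard}

\begin{theorem}\label{thm:hard}
There are absolute constants $d_0,C_0$ with the following property. Suppose that either
\[
\text{(a)}\quad d\ge8\ \text{ and }\ d'=d,
\qquad\text{or}\qquad
\text{(b)}\quad d\ge d_0\ \text{ and }\ d'=\lfloor2d-C_0\sqrt d\log^2d\rfloor.
\]
Then there is a dimension $D=D(d)$ such that the following problem is NP-hard for every fixed $\Lambda\ge1$. Given a finite set $X$ of rational points in the unit ball of $\R^D$, and integers $1/\tau,1/\eta\ge2$ in unary, distinguish between:
\begin{itemize}[leftmargin=4em]
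\item[\textup{YES:}] $X$ lies on a manifold in $\G(d,1,\tau)$ contained in the unit ball of $\R^D$.
\item[\textup{NO:}] Every closed manifold of dimension at most $d'$ and reach at least $\tau^\Lambda$, of any volume and in any ambient dimension, has mean squared distance at least $\eta$ from $X$.
\end{itemize}
\end{theorem}

Case (a) shows that the test of \cite{FMN} is NP-hard with any constant slack. Both cases also rule out fitting.

\begin{corollary}\label{cor:hard}
Let $d,d',\Lambda$ be as above. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm, private or not, can do the following for every $Q$ in time polynomial in $V$, $1/\tau$ and $1/\alpha$: return, with probability $0.9$, a closed manifold of dimension at most $d'$, reach at least $\tau^\Lambda$ and loss at most $\Lambda\,\OPT(Q)+\alpha$, in a form that permits efficient approximation of distances.
\end{corollary}

The hard sets are unions of projective spaces and their products, joined by cylinders. The tangent bundle of any nearby manifold gives a vector bundle on this union. In case (a), its Stiefel--Whitney classes encode a satisfying assignment. In case (b), we use products of projective spaces that cannot be immersed in Euclidean space of dimension much below twice their own. The bundle must be nontrivial on each of them, and we show that meeting all these conditions is NP-hard. Algorithm~\ref{alg:fit} escapes because in dimension $2d$ the trivial bundle suffices.

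\begin{remark}
Privacy can bring this barrier to densely sampled data. Take many copies of a YES instance $X$, together with a fine net of its manifold consisting of $N'$ points. The net reveals the manifold to a non-private method. Now let $\varepsilon\le1/N'$ and $\delta\le1/(100N')$. By group privacy, an output event of probability $0.9$ keeps probability at least $0.3$ when the net is replaced by points of $X$. A private method that fits the dense dataset must therefore also fit $X$ alone with constant probability.
\end{remark}

\section{Discussion}\label{sec:disc}

Without a sampling model, a manifold can be fitted and privately published in polynomial time if its dimension is doubled. The factor two is asymptotically optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Density assumptions in manifold fitting therefore have a computational role as well as a statistical one.

Several questions remain. Fitting in the exact dimension is unresolved for $d\le7$, and for large $d$ our two bounds differ by $O(\sqrt d\log^2d)$. The private step uses an existing clustering algorithm, and we do not claim that the resulting sample size is optimal. The $\sigma^2$ term cannot be removed for biased errors, since a constant bias is indistinguishable from a translation of the manifold. Finally, our constants grow quickly with $d$, and the algorithm has not been evaluated numerically.

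\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Appendix}\end{center}

Appendix~\ref{app:tools} collects geometric and probabilistic tools. Appendices~\ref{app:upper} and~\ref{app:private} prove the fitting and privacy guarantees. Appendix~\ref{app:hard} proves the hardness results.

\section{Geometric and probabilistic tools}\label{app:tools}

We use the following published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item A closed manifold has reach at least $\tau$ if and only if $\|\Pi_x^\perp(x'-x)\|\le\|x'-x\|^2/(2\tau)$ for all its points $x,x'$. In that case the nearest-point map is $2$-Lipschitz within distance $\tau/2$ of the manifold, and sends $x+v$ to $x$ whenever $v$ is normal at $x$ and $\|v\|<\tau$ \cite[Theorems 4.8 and 4.18]{Federer}.
\item If the reach is at least $\tau$, then $\|\Pi_x-\Pi_{x'}\|\le\|x-x'\|/\tau$ \cite{BLW}.
\item For $\M\in\G(d,V,\tau)$ and $r\le\tau$, every ball of radius $r$ centered on $\M$ contains volume at least $cr^d$ \cite{NSW}. Hence $V\ge c\tau^d$, and $CV/r^d$ such balls cover $\M$.
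\item Attach vectors $y_a$ and linear maps $G_a$ to the points $a$ of a finite subset of $\R^{2d}$. Suppose that $\|y_a-y_{a'}\|\le C$, $\|G_a\|\le C$, and
\[
\|y_{a'}-y_a-G_a(a'-a)\|\le C\|a'-a\|^2,\qquad\|G_a-G_{a'}\|\le C\|a'-a\|.
\]
Then Whitney's extension $g$ satisfies $g(a)=y_a$ and $\mathrm Dg(a)=G_a$, and its first two derivatives are bounded by a constant depending only on $d$ \cite[Chapter VI]{Stein}.
\item Suppose that each of $N$ events depends on some of a family of independent variables, shares variables with at most $\Delta$ other events, and has probability at most $1/(e(\Delta+1))$, where $\Delta\ge1$. Then repeatedly resampling the variables of an event that occurs reaches an outcome avoiding all events, after at most $N$ resamplings in expectation \cite{MT}.
\end{enumerate}
The extension in (F4) is linear, so applying the scalar theorem to each linear functional gives bounds independent of the target dimension. For a finite set it is affine near each data point, and hence smooth. Evaluating it involves only a bounded number of Whitney cubes.

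\begin{lemma}\label{lem:close}
Let $\psi:U\to[0,1]$ be smooth and compactly supported on a manifold $U$ without boundary, and let $\lambda\in(0,1)$ be a regular value. Then
\[
\Sigma(\psi):=\{(x,t)\in U\times\R:\psi(x)=\lambda+(1-\lambda)(1+t)^2\}
\]
is a compact smooth manifold without boundary, of the same dimension as $U$, and it contains $\{\psi=1\}\times\{0\}$.
\end{lemma}

\begin{proof}
The set is closed in the compact set $\{\psi\ge\lambda\}\times[-2,0]$. The $t$-derivative of the defining equation vanishes only at $t=-1$. There $\psi=\lambda$, so $\mathrm D\psi\ne0$.
\end{proof}

\section{Proofs for local estimation and global fitting}\label{app:upper}

Throughout this section $\tau=1$.

\subsection{Proof of Proposition~\ref{prop:value}}

Fix $\M\in\G(d,V,1)$. Let $x_i\in\M$ be nearest to $y_i$, at distance $u_i$. Put $e_i=2u_i$, and let $W_i$ be the compression of $\Pi_{x_i}$ to $\R^D$. The constraint on $W_i-W_j$ follows from (F2). Write $u=u_i+u_j$. If $u\le1$, then (F1) gives
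\[
\|(I-W_i)(y_j-y_i)\|\le\tfrac12(\Delta_{ij}+u)^2+u\le\Delta_{ij}^2+2u.
\]
If $u>1$, the left side is at most $\Delta_{ij}\le\Delta_{ij}^2+2u$.

Cover $\M$ by $k$ balls of radius $\rho_0/8$. For each ball select a data point nearest to its center, and let $\omega$ be the indicator of the selected points. Set $p_{ij}=1$ for the point $y_j$ selected by one ball containing $x_i$. Then $\Delta_{ij}\le2u_i+\rho_0/4$. If $\Delta_{ij}>\rho_0/2$, this forces $u_i>\rho_0/8$ and $\Delta_{ij}\le4u_i$. Thus $c_{ij}\le16u_i^2$ and $r_i^2\le20u_i^2$. \qed

\subsection{Proof of Proposition~\ref{prop:thin}}

\step{Step 1. Removing the slacks.}
Distinct kept points satisfy $\Delta_{ij}>\max(R_i,R_j)$. Since $e_i\le r_i$, we get $e_i+e_j\le\min(2\Delta_{ij}^2,\Delta_{ij}/2)$. This proves \eqref{eq:field}.

\step{Step 2. Local dimension.}
For $x\in E$, let the columns of $U_x$ be $d$ leading orthonormal eigenvectors of $W_x$, and put $P_x:=I-U_xU_x^\top$. The remaining eigenvalues are at most $d/(d+1)$, so $I-W_x\succeq P_x/(d+1)$, and these matrices commute. For $y,y'\in E\cap B(x,\rho_0)$ and $v=y'-y$, \eqref{eq:field} gives
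\[
\|P_xv\|\le(d+1)\|(I-W_x)v\|\le8(d+1)\rho_0\|v\|=\tfrac12\|v\|.
\]
Hence $\|U_x^\top v\|\ge\|v\|/2$. Packing in $\R^d$ proves the local bound.

\step{Step 3. Total size.}
By Markov's inequality, at least half the mass of $p_{i\cdot}$ lies within $\max(\rho_0/2,\sqrt2r_i)$ of $y_i$. The ball of this radius therefore has $\omega$-mass at least $1/2$. For kept points at mutual distances greater than $\rho_0$ these balls are disjoint, because also $\Delta_{ij}>4\max(r_i,r_j)$. So $E$ is covered by at most $2k$ balls $B(x,\rho_0)$ with $x\in E$, and Step~2 completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:chart}}

\step{Step 1. A random map.}
Let $\mathcal N$ be a maximal $\rho_0/8$-separated subset of $E$. Let $\chi$ be a smooth radial cutoff that equals $1$ on $B(0,\rho_0/6)$ and is supported in $B(0,\rho_0/4)$. Put
\[
F(z):=\sum_{x\in\mathcal N}\chi(z-x)\,A_xU_x^\top(z-x),
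\]
where the $2d\times d$ matrices $A_x$ have independent entries, uniform on $[-1,1]$. By Proposition~\ref{prop:thin} the supports have bounded overlap, so the derivative bounds hold for every outcome. Define
\[
\sigma(y):=\min_{\|v\|=1}\bigl(\|(I-W_y)v\|^2+\|F_yv\|^2\bigr)^{1/2}.
\]
This function is $C$-Lipschitz on $E$.

\step{Step 2. A small-ball bound.}
Fix $x\in\mathcal N$ and $y\in E\cap B(x,\rho_0/8)$. Then $F_y=A_xU_x^\top+F'$, where $F'$ is bounded and independent of $A_x$. Put $L:=P_x(I-W_y)$. By \eqref{eq:field}, the restriction $L_0$ of $L$ to the range of $P_x$ is invertible, with $\|L_0^{-1}\|\le2(d+1)$. The map $J:=U_x-L_0^{-1}LU_x$ is bounded and satisfies $U_x^\top J=I$ and $LJ=0$. Consequently
\[
\|v-JU_x^\top v\|=\|L_0^{-1}Lv\|\le C\|(I-W_y)v\|\qquad\text{for all }v.
\]

Suppose that $\sigma(y)\le\theta$ for a small $\theta$, with minimizer $v$. Then $u=U_x^\top v$ has $\|u\|\ge c$ and $\|(A_x+F'J)u\|\le C\theta$. So some vector $u'$ in a fixed $\theta$-net of the unit sphere of $\R^d$ satisfies $\|(A_x+F'J)u'\|\le C\theta$. The net has at most $C\theta^{1-d}$ points, and $A_xu'$ has bounded density on $\R^{2d}$. Therefore
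\[
\mathbb P(\sigma(y)\le\theta)\le C\theta^{1-d}\theta^{2d}=C\theta^{d+1}.
\]

\step{Step 3. All points at once.}
The set $E\cap B(x,\rho_0/8)$ has a $\theta$-net of size $C\theta^{-d}$. By Lipschitz continuity and Step~2, the event that $\sigma\le\theta$ somewhere on this set has probability at most $C\theta$. Two such events share a matrix only if their centers are within $3\rho_0/4$, so each shares variables with at most $C$ others. They can be checked in polynomial time. Apply (F5) with a small constant $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:fit}}\label{app:fit}

\step{Step 1. Local inverses.}
For $y\in E$ define
\[
S_y:=(I-W_y)^2+F_y^\top F_y,\qquad G_y:=S_y^{-1}F_y^\top.
\]
The maps $G_y$ are bounded and $C$-Lipschitz in $y$. Since $I-G_yF_y=S_y^{-1}(I-W_y)^2$,
\begin{equation}\label{eq:inverse}
\|v-G_yF_yv\|\le C\|(I-W_y)v\|\qquad\text{for all }v.
\end{equation}
Together with \eqref{eq:field} and Taylor's formula, this gives
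\[
\|y'-y-G_y(F(y')-F(y))\|\le C\|y'-y\|^2,\qquad y,y'\in E.
\]
Hence there are constants $\rho_1\in(0,1)$ and $C_1$ such that, for $y,y'\in E$,
\begin{equation}\label{eq:sheet}
\|y-y'\|\le\rho_1\quad\Longrightarrow\quad\|y-y'\|\le C_1\|F(y)-F(y')\|.
\end{equation}
On any subset of $E$ of diameter at most $\rho_1$, the data $(y,G_y)$ placed at the points $F(y)$ therefore satisfy (F4). Let $C_2$ bound the first two derivatives of all the resulting extensions.

\step{Step 2. Gluing.}
Fix a constant $h>0$ with $8\sqrt{2d}\,(1+C_1+C_2)h\le\rho_1/100$. For $\ell\in\Z^{2d}$, consider the set $\{y\in E:\|F(y)-h\ell\|_\infty<2h\}$. By \eqref{eq:sheet}, two of its points are either within $\rho_1/100$ of each other or more than $\rho_1$ apart. It thus splits into well-separated classes. A \emph{cell} is a pair $(\ell,\mathcal C)$, where $\mathcal C$ is one of these classes. Let $g_{\ell,\mathcal C}$ be the extension given by Step~1 for $\mathcal C$.

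Choose a smooth $\phi\ge0$, supported in $(-1,1)^{2d}$, whose integer translates sum to one. For $y\in E$ and $a$ in the cube $O_y:=\{a:\|a-F(y)\|_\infty<5h\}$, put
\[
\psi_y(a):=\sum\phi(a/h-\ell),\qquad
g_y(a):=\frac{\sum\phi(a/h-\ell)\,g_{\ell,\mathcal C}(a)}{\psi_y(a)}.
\]
The sums run over the cells with $\dist(y,\mathcal C)\le\rho_1/2$, and $g_y$ is defined where $\psi_y>0$.

Suppose that a cell contributes at $a\in O_y$. Its points have $F$-values within $3h$ of $a$ and within $8h$ of $F(y)$, in sup norm. By \eqref{eq:sheet}, they all lie within $\rho_1/100$ of $y$. This has three consequences.
\begin{enumerate}[label=(\roman*)]
\item At most one cell contributes for each $\ell$. So, up to a lattice translation, $\psi_y$ agrees on $O_y$ with one of a fixed finite family of smooth, compactly supported functions with values in $[0,1]$.
\item If $\|y-y'\|\le\rho_1/4$, then $\psi_y=\psi_{y'}$ and $g_y=g_{y'}$ on $O_y\cap O_{y'}$.
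\item We have $\|g_y(a)-y\|\le\rho_1/50$ wherever $g_y$ is defined.
\end{enumerate}
By Sard's theorem, the finite family in (i) has a common regular value $\lambda\in(0,1)$, depending only on $d$. On $\{\psi_y\ge\lambda/2\}$, the first two derivatives of $g_y$ are bounded by $C$. Define
\[
\Gamma_y:=\bigl\{(g_y(a),a,t):a\in O_y,\ \psi_y(a)=\lambda+(1-\lambda)(1+t)^2\bigr\},\qquad\Gamma:=\bigcup_{y\in E}\Gamma_y.
\]
The output is $\widehat\M:=\Theta(\Gamma)$, where $\Theta(z,a,t):=(z,a-F(z),t)$.

\step{Step 3. Reach and volume.}
Let $p=(z,a,t)\in\Gamma$, and take $y$ in a cell that contributes there. By (ii), $p\in\Gamma_y$, and $\|a-F(y)\|_\infty<3h$. In particular, $\Gamma$ is a finite union of compact sets. If $p'\in\Gamma_{y'}$ is within $h$ of $p$, then (iii) gives $\|y-y'\|\le\rho_1/4$, so $p'\in\Gamma_y$ by (ii).

Thus, within distance $h$ of $p$, the set $\Gamma$ is the graph of $g_y$ over part of a translate of one of finitely many compact smooth hypersurfaces $\Sigma(\psi)\subset\R^{2d+1}$ (Lemma~\ref{lem:close}). Hence $\Gamma$ is a closed $2d$-manifold. These hypersurfaces have reach at least $c$. With Taylor's formula for $g_y$, this gives
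\[
\dist(p'-p,T_p\Gamma)\le C\|p'-p\|^2
\]
whenever $\|p'-p\|\le c$. The inequality is trivial for more distant pairs. The map $\Theta$ is a bi-Lipschitz diffeomorphism with bounded second derivative, so the same inequality holds on $\widehat\M$. By (F1), its reach is at least $c$.

By (ii), the charts indexed by a sufficiently fine constant-scale net of $E$ already cover $\Gamma$. Each has volume at most $C$, and Proposition~\ref{prop:thin} bounds their number by $CV$. So $\widehat\M$ has volume at most $CV$.

\step{Step 4. Loss.}
Let $y\in E$ and $\|a-F(y)\|_\infty<h$. Every $\ell$ with $\phi(a/h-\ell)\ne0$ has a cell containing $y$. Hence $\psi_y(a)=1$ and $(g_y(a),a,0)\in\Gamma$. Moreover, $g_y(F(y))=y$ and $\mathrm Dg_y(F(y))=G_y$. In particular $E\subset\widehat\M$.

Suppose that $y_j$ was discarded because of the kept point $y=y_i$, and put $v=y_j-y$. Then $\|v\|\le R_j$ and $r_i\le r_j$. If $r_j$ is below a small constant, then $\|v\|^2\le Cr_j$ and $\|F(y_j)-F(y)\|_\infty<h$. By \eqref{eq:inverse} and \eqref{eq:sdp},
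\[
\|g_y(F(y_j))-y_j\|\le\|G_yF_yv-v\|+C\|v\|^2\le Cr_j.
\]
Applying $\Theta$ gives $\dist(y_j,\widehat\M)\le Cr_j$. For larger $r_j$, we have directly $\dist(y_j,\widehat\M)\le R_j\le Cr_j$.

Therefore $\Loss(\widehat\M,Q)\le C\sum_jw_jr_j^2$. Proposition~\ref{prop:value} and rescaling give the stated bounds. The convex program has polynomial size, and there are at most $CN$ cells, which proves the time bound. \qed

\section{Proofs for private release and denoising}\label{app:private}

\subsection{Proof of Theorem~\ref{thm:private}}

The \emph{cost} of a set of centers is the mean squared distance to the nearest center. We use two published results for data in the unit ball. First, \cite{GKM} gives a polynomial-time $(\varepsilon,\delta)$-DP algorithm whose $K$ centers have, with probability $0.99$, empirical cost at most an absolute constant times the optimum, plus
\[
\frac{(K\sqrt D+K^{O(1)})\operatorname{polylog}(nKD/\delta)}{n\varepsilon}.
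\]
Second, the largest deviation between empirical and population costs, over all sets of $K$ centers in the ball, has expectation $O(K/\sqrt n)$ \cite{BDL}.

\step{Step 1. Privacy.}
Compute the centers from the first half of the sample, and project them onto the ball. Count the records of the second half in each Voronoi cell, and add independent Laplace noise of scale $2/\varepsilon$. Divide by the number of these records, and take a nearest probability vector in $\ell_1$. This defines a distribution $\widetilde Q$ on the centers. The counts have $\ell_1$-sensitivity $2$ and the halves are disjoint, so $\widetilde Q$ is $(\varepsilon,\delta)$-DP. Algorithm~\ref{alg:fit} is post-processing.

\step{Step 2. Utility.}
By (F3), the optimal population cost of $K$ centers is at most $2\OPT(Q)+2\alpha$. The expected $\ell_1$-error of the weights is $O(\sqrt{K/n}+K/(n\varepsilon))$. Transport each point to its nearest center and then correct the weights. For the stated sample size, Markov's inequality gives, with probability at least $0.9$,
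\[
\mathcal W_2(Q,\widetilde Q)^2\le C\bigl(\OPT(Q)+\alpha\bigr),
\]
where $\mathcal W_2$ is the quadratic Wasserstein distance. For every set $\M$, we have $|\Loss(\M,Q)^{1/2}-\Loss(\M,\widetilde Q)^{1/2}|\le\mathcal W_2(Q,\widetilde Q)$. Apply this to the benchmark manifolds and to $\widehat\M$, and use Theorem~\ref{thm:fit} for $\widetilde Q$. \qed

\subsection{Proof of Corollary~\ref{cor:denoise}}

Projection onto the ball does not increase $\|y_i-x_i\|$. Thus $\OPT(Q)\le\sigma^2$ for the law $Q$ of the projected records, and $\E\dist(x,\widehat\M)^2\le C(\sigma^2+\alpha)$.

Let $\hat\tau=\tau/C$ be the guaranteed reach, and require $\|\zeta\|\le\hat\tau/4$. Let $x'\in\widehat\M$ be nearest to $x$, at distance $u$. If $u>\hat\tau/4$, then $\|\hat z-x\|\le2\|\zeta\|+u\le3u$. Otherwise, both $z$ and $x'+\Pi_{x'}^\perp\zeta$ lie within $\hat\tau/2$ of $\widehat\M$, and the latter projects to $x'$. By (F1),
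\[
\|\hat z-x\|\le u+2\bigl(u+\|\Pi_{x'}\zeta\|\bigr).
\]
Finally, $\E[\|\Pi_{x'}\zeta\|^2\mid x,\widehat\M]\le2ds^2$. \qed

\section{Proofs of hardness}\label{app:hard}

Two real vector bundles are \emph{stably isomorphic} if they become isomorphic after adding trivial bundles. Stable classes $[\xi]$ over a connected finite complex $Y$ form the group $\KO(Y)$. Each class has a representative of every rank at least $\dim Y$, and the representative is unique when the rank exceeds $\dim Y$ \cite{Hus}. For Stiefel--Whitney classes $w=1+w_1+w_2+\cdots$, see \cite{MS}.

\subsection{From diagrams to point sets}

A \emph{diagram} is a finite multigraph without loops. Each node carries a manifold $Y$. Each link carries a manifold $Z$ and an embedding of $Z$ into the manifold at each of its two ends. All manifolds and embeddings come from a finite list depending only on $d$. The manifolds are products of real projective spaces, and the embeddings are built from standard inclusions, diagonals and rational base points.

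Write $d=m+b$, where $b\ge3$, and where $m\ge\dim Y$ and $m>2\dim Z$ throughout. A \emph{solution} assigns to each node a bundle $\nu$ of rank $m-\dim Y$ over $Y$, so that on each link the two pullbacks of the bundles $TY\oplus\nu$ are stably isomorphic. The bundles $\nu$ must also come from a finite list depending only on $d$.

\begin{lemma}\label{lem:realize}
A diagram with $N\ge2$ nodes and links in total determines a compact set $X^*\subset B(0,CN)\subset\R^D$, where $D=D(d)$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A $\theta$-net of rational points of $X^*$ can be computed in time polynomial in $N/\theta$.
\item If the diagram has a solution, then $X^*$ lies on a manifold in $\G(d,CN^2,c)$ contained in $B(0,CN)\subset\R^D$.
\item There is a constant $c_0>0$ such that the following holds. Suppose that every point of $X^*$ is within $c_0\rho$ of a closed $d'$-manifold of reach at least $\rho$, where $\rho\le1$. Then each node carries a rank-$d'$ bundle $\xi\cong TY\oplus\R^b\oplus\nu$, and the two pullbacks on each link are isomorphic.
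\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1. The set.}
Number the nodes and the links, and lay out the diagram in $\Z^3\subset\Z^b$. Node $v$ becomes the lattice path $\{(v,i,1):1\le i\le N\}$, and link $e$ becomes the path $\{(i,e,0):1\le i\le N\}$. Add an edge from $(v,e,0)$ to $(v,e,1)$ whenever $v$ is an end of $e$. Each lattice vertex $z$ inherits a manifold $Y_z$. Each unit edge from $z$ to $z'$ carries an embedding $\iota:Y_z\to Y_{z'}$, which is the identity along the paths.

Embed all the manifolds in a common space $\R^L$, using the map $[x]\mapsto xx^\top/\|x\|^2$ on each factor. Fix a $C^2$ piecewise polynomial $s:\R\to[0,1]$ with rational coefficients, equal to $0$ on $(-\infty,0.4]$ and to $1$ on $[0.6,\infty)$. Put
\[
\Phi_{\iota,u}(y):=\bigl((1-s(u))y+s(u)\iota(y),\ s(u)(1-s(u))y\bigr)\in\R^{2L}.
\]
For each $u$ this is an embedding, because one of its two components is. Let $X^*$ be the union of the sets
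\[
Y_z\times\{0\}\times\bigl(z+[-\tfrac14,\tfrac14]^b\bigr)
\qquad\text{and}\qquad
\bigl\{(\Phi_{\iota,u}(y),\,z+u(z'-z)):y\in Y_z,\ u\in[0,1]\bigr\}
\]
over all vertices and edges. Rational grids in the homogeneous coordinates and in the base coordinates prove (i).

\step{Step 2. Thickening a solution.}
At a node, let $\widehat Y$ be the total space of $\nu$, an $m$-manifold. For a link, the normal bundles of $Z$ in the spaces $\widehat Y$ at its two ends are stably isomorphic. Their rank is $m-\dim Z>\dim Z$, so they are isomorphic. Let $\widehat Z$ be their common total space. By the tubular neighborhood theorem, every edge map $\iota$ extends to an open embedding $\hat\iota:\widehat Y_z\to\widehat Y_{z'}$. Realize all bundles as subbundles of a trivial bundle, so that $\widehat Y_z\subset\R^{L+L'}$ has zero section $Y_z$. There are finitely many types of vertices and edges, and we fix these choices once for each type.

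For a vertex, take the piece $\widehat Y_z\times\{0\}\times(z+(-0.3,0.3)^b)$. For an edge, take the points $(\Phi_{\hat\iota,u}(y),\,z+u(z'-z)+u')$, where $y\in\widehat Y_z$, $0<u<1$, and $u'\in(-0.1,0.1)^{b-1}$ is perpendicular to the edge. Pieces overlap only above vertex cubes, where each edge piece is an open subset of the vertex piece. So they form a smooth $d$-manifold $U$ without boundary, with an injective $C^2$ immersion whose image contains $X^*$.

\step{Step 3. Closing up.}
For each type of piece choose a smooth function $\psi_*$ with values in $[0,1]$, compactly supported in that piece. For a vertex, let it equal $1$ on the vertex part of $X^*$. For an edge, let it equal $1$ on the edge part of $X^*$ with $u\in[1/4,3/4]$. Then $\psi:=1-\prod(1-\psi_*)$, with the product over all pieces, equals $1$ on $X^*$.

Above a cube of side $6$ centered at a lattice point, there are only $C$ possible configurations of $(U,\psi)$ up to translation, over all diagrams and solutions. Choose $\lambda$ regular for all of them, and let $\M$ be the image of $\Sigma(\psi)$ from Lemma~\ref{lem:close}. It is compact, hence embedded. It contains $X^*$ and has volume at most $CN^2$.

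On any closed manifold, the ratio $\|\Pi_x^\perp(x'-x)\|/\|x'-x\|^2$ is bounded. Pairs within distance $1$ lie in one of our finitely many configurations, and for other pairs the ratio is at most $1$. So the bound is uniform, and (F1) proves (ii).

\step{Step 4. Bundles from a nearby manifold.}
Let $\M'$ be as in (iii), with nearest-point map $\pi$, and put $\xi:=\pi^*T\M'$ on $X^*$. Identify each node with one central copy $Y_z\times\{(0,z)\}$ of its manifold. The two maps of a link into $X^*$ are homotopic, so the two pullbacks of $\xi$ are isomorphic.

Let $x$ lie in this copy, and let $v$ be a unit vector tangent at $x$ to the vertex part of $X^*$. For small $h$ there is $x'\in X^*$ with $\|x'-x-hv\|\le Ch^2$. Take $h=8c_0\rho$. Applying (F1) to $\pi(x)$ and $\pi(x')$ gives
\[
h\,\|\Pi^\perp_{\pi(x)}v\|\le2h^2/\rho+Ch^2+2c_0\rho\le h/2
\]
when $c_0$ is small. Thus $\Pi_{\pi(x)}$ maps $T_xY\oplus\R^b$ injectively into $\xi_x$. Taking orthogonal complements proves (iii).
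\end{proof}

In each case of Theorem~\ref{thm:hard}, we reduce an NP-hard problem to diagrams. Positive instances will have solutions, and negative instances will admit no bundles as in (iii) of rank at most $d'$.

This suffices. Take an integer $R$ of order $N^2$ and an integer $1/\tau$ of order $R$, both large enough that dividing by $R$ places the manifold of (ii) in the unit ball and in $\G(d,1,\tau)$. Put $\rho:=\min(1,R\tau^\Lambda)$, and let $X$ be a $c_0\rho/2$-net of $X^*$, divided by $R$. For a negative instance, every manifold allowed in the NO case misses some point of $X$ by more than $c_0\rho/(2R)$. We may therefore take any $\eta\le(c_0\rho/2R)^2/|X|$, and this bound is inverse polynomial.

\subsection{Proof of Theorem~\ref{thm:hard}(a)}

We reduce from positive one-in-three satisfiability: given triples of Boolean variables, decide whether exactly one variable in each triple can be made true. This is NP-complete \cite{Sch}. Take $m=5$ and $b=d-5$, and write $\mathbb T^i=(\RP^1)^i$.

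\step{Step 1. The diagram.}
Each variable is a node $\mathbb T^1$. Each clause is a node $\mathbb T^3$, with circle factors indexed by $i\in\Z/3$ and corresponding classes $t_i\in H^1(\mathbb T^3;\Z/2)$. Give the clause the following links.
\begin{itemize}
\item For each $i$, identify circle $i$ with the node of the $i$th variable.
\item For each $i$, embed the torus formed by circles $i$ and $i+1$ in a new node $\RP^2\times\mathbb T^2$. Send circle $i+1$ to $\RP^1\subset\RP^2$, and circle $i$ to a factor of $\mathbb T^2$.
\item Identify the diagonal circle with $\RP^1\subset\RP^2$ in a new node $\RP^2\times\mathbb T^3$.
\end{itemize}

\step{Step 2. Soundness.}
Suppose that bundles as in Lemma~\ref{lem:realize}(iii) exist, of rank at most $d$. The nodes $\RP^2\times\mathbb T^3$ force the rank to be $d$, so each $\nu$ has rank $5-\dim Y$. Assign to each variable the value of $w_1(\xi)$ on its circle. On a clause with values $a_1,a_2,a_3$, we then have $w_1(\xi)=\sum a_it_i$. Since $T\RP^2$ is nonorientable on $\RP^1$, the last link gives
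\[
a_1+a_2+a_3=1\pmod2.
\]

On the $i$th torus, $\xi$ is stably the sum of the line bundle with class $t_{i+1}$ and another line bundle. As $t_{i+1}^2=0$, this gives $w_2=t_{i+1}w_1=a_it_it_{i+1}$ there. Hence $w_2(\xi)=\sum a_it_it_{i+1}$ on $\mathbb T^3$.

On $\mathbb T^3$, the bundle $\xi$ is stably of rank two, so $w_3=0$. Wu's formula reads $\mathrm{Sq}^1w_2=w_1w_2+w_3$, and $\mathrm{Sq}^1$ vanishes on a torus. Thus $w_1w_2=0$, which says
\[
a_1a_2+a_2a_3+a_3a_1=0\pmod2.
\]
The two equations force exactly one $a_i$ to equal $1$.

\step{Step 3. Completeness.}
Given a satisfying assignment, give each variable a rank-four bundle with the corresponding $w_1$. In a clause whose $i$th variable is true, let $\nu$ be the sum of the line bundles with classes $t_{i+1}$ and $t_i+t_{i+1}$. Then $w(\nu)=1+t_i+t_it_{i+1}$, as in Step~2. On each node $\RP^2\times\mathbb T^2$, choose the line bundle that makes $w_1$ agree on its link. By Step~2, $w_2$ then agrees too. These two classes determine stable bundles in dimension at most two, so we have a solution. \qed

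\subsection{Proof of Theorem~\ref{thm:hard}(b)}

We use two further published results.
\begin{enumerate}[label=(F\arabic*),start=6,leftmargin=3em]
\item Let $\varphi(q)$ be the number of integers in $[1,q]$ congruent to $0,1,2$ or $4$ modulo $8$. A real bundle that is stably trivial on the $q$-skeleton has $w_i=0$ for $0<i<2^{\varphi(q)}$ \cite{Stong}.
\item A label-cover instance is a bipartite graph with a map $\pi_{uv}:[K]\to[K]$ on each edge from a left vertex $u$ to a right vertex $v$. A labeling $a$ satisfies the edge if $\pi_{uv}(a_u)=a_v$. For every $\kappa>0$ there is $K$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a fraction $\kappa$ of the edges \cite{ALMSS,Raz}.
\end{enumerate}

\step{Step 1. A manifold on which the bundle must be nontrivial.}
Take $b=3$ and $m=d-3$. Put $r:=\lceil\log_2d\rceil$, and let $q\le2r$ be the least integer with $\varphi(q)=r$. Put
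\[
t:=\lceil r/2\rceil+\lfloor\log_2q\rfloor,\qquad k:=q+1.
\]
Let $j$ be the largest even integer at most $m-(r+1)2^t$. Then $j=d-O(\sqrt d\log^2d)$, so we may choose $C_0$ such that $d'\le2j-r$. Write $j=j_1+\dots+j_s$ as a sum of distinct powers of two, so that $s\le r$. Define
\[
S:=\prod_{i=1}^s\RP^{j_i},\qquad P:=\prod_{i=1}^s\RP^{\min(j_i,2r)}\subset S.
\]
These spaces have the same $q$-skeleton. For large $d$ we have $m>2\dim P^k$.

Let $\mathcal B$ be the quotient of $\KO(P)$ by the classes that vanish on the $q$-skeleton. All factors of $P$ have even dimension, so its reduced cohomology with coefficients $\Z$ or $\Z/2$ is finite and killed by $2$. In the skeletal filtration of $\KO(P)$, the $i$th quotient is a subquotient of $H^i(P;\pi_iBO)$. By Bott periodicity, it can be nonzero only for $i\equiv0,1,2,4\pmod8$. Hence $\KO(P)$ is finite and $2^r\mathcal B=0$.

We claim that
\begin{equation}\label{eq:test}
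\xi\cong TS\oplus\nu'\ \text{ and }\ \operatorname{rank}\xi\le d'\ \text{ with }\ \nu'\cong\R^3\oplus\nu
\quad\Longrightarrow\quad[\xi|_P]\ne0\text{ in }\mathcal B.
\end{equation}
Otherwise (F6) gives $w(\xi)=1$, because $2^r>j$. With $x_i$ the generator of the $i$th factor,
\[
w(\nu)=\prod_i(1+x_i)^{-(j_i+1)}=\prod_i\bigl(1+x_i+\dots+x_i^{j_i-1}\bigr).
\]
So $w_{j-s}(\nu)\ne0$. This is impossible, since $\nu$ has rank at most $d'-j-3<j-s$.

\step{Step 2. The diagram.}
Let $N_0$ be the exponent of $\KO(P)$, and put $H:=(\Z/N_0)^s$. With $\gamma_i$ the tautological line bundles, define the homomorphism
\[
\beta:H\to\KO(P),\qquad\beta(h):=\sum_ih_i[\gamma_i].
\]
Put $\mu_i:=\lceil(j_i+1)/2^t\rceil$. Let $A\subset H$ be the image of $\{\mu,\mu+e_1,\dots,\mu+e_s\}$, where the $e_i$ are the standard basis vectors.

Given a label-cover instance, form the following diagram. Every link carries $P$.
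\begin{itemize}
\item For each vertex $u$, on either side, and each $g\in H^K$, create a node $(u,g)$ carrying $P$. Links map into these nodes by the identity.
\item For each $u$ and $g^1,\dots,g^k\in H^K$, create a node carrying $P^k$. For every nonempty $I\subset[k]$, link it to $(u,\sum_{l\in I}g^l)$ through the map $\Delta_I:P\to P^k$. This map is the identity in the coordinates in $I$, and is constant at the base point in the others.
\item For each left vertex $u$ and $g\in A^K$, create a node carrying $S$. Link it to $(u,2^tg)$ through the inclusion.
\item For each edge $uv$ and $g\in H^K$, link $(v,g)$ to $(u,g\circ\pi_{uv})$.
\end{itemize}
For fixed $d$ and $K$, the diagram has linear size.

\step{Step 3. Completeness.}
Let $a$ satisfy every edge. We specify the stable class of $TY\oplus\nu$ at each node. At $(u,g)$ take $\beta(g_{a_u})$. At a node $P^k$ take $\sum_l\mathrm{pr}_l^*\beta(g^l_{a_u})$. The available ranks are large enough to realize these classes.

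At a node $S$, lift $g_{a_u}\in A$ to $h\in\{\mu,\mu+e_1,\dots,\mu+e_s\}$, and take
\[
\nu=\bigoplus_i\gamma_i^{\oplus(2^th_i-j_i-1)}.
\]
Its rank is at most $(s+1)2^t\le m-j$, and we pad it with a trivial bundle. Since $[TS]=\sum(j_i+1)[\gamma_i]$, the class of $TS\oplus\nu$ on $P$ is $\beta(2^tg_{a_u})$. All links are now satisfied, and the list of bundles used depends only on $d$.

\step{Step 4. Bundles give homomorphisms.}
Conversely, suppose that bundles as in Lemma~\ref{lem:realize}(iii) exist, of rank at most $d'$. Let $f_u(g)\in\mathcal B$ be the class at the node $(u,g)$.

Recall the splitting $\KO(P^k)=\bigoplus_{\emptyset\ne J\subset[k]}\KO(P^{\wedge J})$ into smash products. On the summand $J$, the map $\Delta_I^*$ vanishes unless $J\subset I$, and in that case it does not depend on $I$. So $\sum_{I\ne\emptyset}(-1)^{|I|}\Delta_I^*$ kills every summand except $J=[k]$. The space $P^{\wedge k}$ has no cells in dimensions $1,\dots,q$, so classes pulled back from it vanish in $\mathcal B$. Therefore
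\[
\sum_{I\ne\emptyset}(-1)^{|I|}f_u\Bigl(\sum_{l\in I}g^l\Bigr)=0\qquad\text{for all }g^1,\dots,g^k\in H^K.
\]
Taking all $g^l=0$ gives $f_u(0)=0$.

Extend $f_u$ linearly to the group ring $\Z[H^K]$, with basis elements $\langle g\rangle$. The identity says that $f_u$ vanishes on $\mathfrak I^{q+1}$, where $\mathfrak I$ is the ideal spanned by the elements $\langle g\rangle-1$. Modulo $\mathfrak I^{q+1}$,
\[
\langle2^tg\rangle-1=\sum_{i=1}^q\binom{2^t}{i}\bigl(\langle g\rangle-1\bigr)^i.
\]
Each coefficient is divisible by $2^{t-\lfloor\log_2q\rfloor}=2^{\lceil r/2\rceil}$. Since $2^r\mathcal B=0$, the map $f_u$ kills every product $(\langle2^tg\rangle-1)(\langle2^tg'\rangle-1)$. This means that $F_u(g):=f_u(2^tg)$ is additive. We can thus write
\[
F_u(g)=\sum_{a=1}^K\chi_{u,a}(g_a),\qquad\chi_{u,a}\in\operatorname{Hom}(H,\mathcal B).
\]
The links give $F_v(g)=F_u(g\circ\pi_{uv})$ on each edge. By \eqref{eq:test}, $F_u$ has no zero on $A^K$ when $u$ is a left vertex.

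\step{Step 5. Homomorphisms give labels.}
We decode by a disjointness argument of the kind used in \cite{DGKR,BBKO}. Say that $J\subset[K]$ \emph{blocks} $F$ if $F(g)\ne0$ whenever $g_a\in A$ for all $a\in J$. A blocking set is nonempty, since $F(0)=0$.

For a left vertex $u$, group together the labels $a$ that have the same homomorphism $\chi_{u,a}$. Let $J_u$ be the union of the groups with fewer than $sN_0$ members. Then
\[
|J_u|\le L_0:=sN_0\,|\operatorname{Hom}(H,\mathcal B)|.
\]
For every $N\ge sN_0$, each element of $H$ is a sum of exactly $N$ elements of $A$. Hence the coordinates of any $g$ outside $J_u$ can be moved into $A$, group by group, without changing $F_u(g)$. It follows that $J_u$ blocks $F_u$. Consequently $\pi_{uv}(J_u)$ blocks $F_v$ for each neighbor $v$.

No homomorphism into $\mathcal B$ has $|\mathcal B|$ pairwise disjoint blocking sets. To see this, evaluate it at the vectors equal to $\mu$ on one of the sets and to $0$ elsewhere. By the pigeonhole principle for partial sums, some nonempty subfamily of these values sums to zero. The sum of the corresponding vectors contradicts blocking.

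For a right vertex $v$, take a maximal pairwise disjoint subfamily of the sets $\pi_{uv}(J_u)$, and let $J_v$ be its union. Then $|J_v|\le L_0|\mathcal B|$, and $J_v$ meets every $\pi_{uv}(J_u)$. Choose each vertex's label independently and uniformly from its set. Every edge is satisfied with probability at least
\[
\kappa:=\frac1{L_0^2\,|\mathcal B|}.
\]
This constant depends only on $d$. Applying (F7) with this $\kappa$ completes the reduction. \qed

\subsection{Proof of Corollary~\ref{cor:hard}}

Run the supposed algorithm on the uniform distribution on $X$, with $V=1$ and $\alpha=\eta/4$. Estimate the loss of its output to within $\eta/4$. With probability $0.9$, this loss is at most $\eta/4$ in the YES case and at least $\eta$ in the NO case. This decides an NP-hard problem in randomized polynomial time. \qed

\end{document}
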